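\documentclass[a4paper,10pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pj}{\mathbf{\Pi}}
\newcommand{\row}{\mathfrak{c}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\textbf{\Large Sharp Bounds on the Degree of Orthogonality in\\ Penalized Nonnegative Matrix Factorizations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
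\maketitle

\noindent\textbf{Abstract}: This paper determines how much orthogonality is guaranteed by the penalty $\frac{\alpha}{2}\|\C\C^T-\I\|_F^2$ in Mirzal's uni-orthogonal and bi-orthogonal nonnegative matrix factorizations. For a data matrix $\A$, $K$ clusters, and $\alpha\ge5\|\A\|_2^2$, the answer depends only on $\tau=K\|\A\|_2^2/\alpha$. The worst overlap between clusters has order $\min\{\tau,\tau^{1/2}\}$ at global minimizers, and order $\min\{\tau^{2/3},\tau^{1/2}\}$ at stationary points that are no worse than a trivial factorization. So the weight must grow linearly with the number of clusters. We also give a dataset on which the purity of every nearly optimal factorization passes from nearly zero to nearly one at this scale.

\section{Introduction}

Given a data matrix $\A\in\mathbb{R}_+^{M\times N}$, the nonnegative matrix factorization (NMF) looks for $\B\in\mathbb{R}_+^{M\times K}$ and $\C\in\mathbb{R}_+^{K\times N}$ such that
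\begin{equation*}
\A\approx\B\C .
\end{equation*}
Ding et al.~\cite{Ding} add the constraint $\C\C^T=\I$. Each column of $\C$ then has at most one nonzero entry, which names the cluster of that column. Mirzal \cite{Mirzal} replaces the constraint by a penalty with weight $\alpha>0$, and obtains the uni-orthogonal NMF (UNMF) objective
\begin{equation}
\min_{\B,\C}J(\B,\C)=\frac12\|\A-\B\C\|_F^2+\frac{\alpha}{2}\|\C\C^T-\I\|_F^2\quad\text{s.t.}\quad\B\ge\m0,\ \C\ge\m0 ,\label{eq:J}
\end{equation}
along with a bi-orthogonal (BNMF) version. Building on Lin \cite{Lin}, he designs additive update (AU) algorithms for finding stationary points of these objectives. Bregman proximal algorithms for eq.~\ref{eq:J} are given in \cite{Ahookhosh,Hien}.

However, convergence results do not tell whether the computed $\C$ resembles a clustering. That task is left to $\alpha$. In \cite{Mirzal} the data are normalized in a way that makes $\|\A\|_2=1$, and the value $\alpha=0.1$ is tuned on four clusters and then used for every $K$. We ask what a given $\alpha$ can guarantee, even if eq.~\ref{eq:J} is solved exactly.

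The closest earlier results that we know are the following. The usual argument for quadratic penalties \cite[ch.~17]{Nocedal} gives $\|\C\C^T-\I\|_F\le\|\A\|_F/\sqrt\alpha$ at a global minimizer. Jiang et al.~\cite{Jiang} and Chen et al.~\cite{Chen} prove error bounds with exponent $1/2$ for the set of nonnegative orthonormal matrices, and the latter show that this exponent is tight. Together with local Lipschitz continuity of the fitting term, such bounds give the rate $\alpha^{-2/3}$ for fixed data, again only at global minimizers. Wang et al.~\cite{Wang} use a different smooth penalty, $\sum_n(\|\m c_n\|_1^2-\|\m c_n\|_2^2)$, where $\m c_n$ is the $n$-th column of $\C$. They prove that it is exact at local minimizers for some finite weight, and that its bounded stationary points become feasible as the weight tends to infinity.

We determine the exact worst-case order for eq.~\ref{eq:J}, jointly in $\alpha$ and $K$. Define
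\begin{equation*}
\tau\equiv\frac{K\|\A\|_2^2}{\alpha},\qquad
\theta(\C)\equiv\|\C\C^T-\I\|_F,\qquad
\omega(\C)\equiv\frac{\sum_n\|\m c_n\|_1^2}{\sum_n\|\m c_n\|_2^2}-1 .
\end{equation*}
We call $\omega$ the \emph{overlap}. It equals $s-1$ when every column is shared equally among $s$ clusters. We call a feasible point \emph{admissible} if $J\le\frac12\|\A\|_F^2$, which is the value at $\B=\m0$ and $\C\C^T=\I$. For $K\ge3$ and $\alpha\ge5\|\A\|_2^2$, the worst values of both $\theta$ and $\omega$ have the following orders (theorem \ref{thm:main}).
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
 & $\tau\le1$ & $\tau\ge1$\\ \hline
global minimizers & $\tau$ & $\tau^{1/2}$\\
admissible local minimizers & $\tau^{2/3}$ & $\tau^{1/2}$\\
admissible stationary points & $\tau^{2/3}$ & $\tau^{1/2}$\\ \hline
\end{tabular}
\end{center}
Thus the rate obtained from the error bounds is not the true rate for global minimizers. It is the true rate for admissible stationary points, where the comparison argument behind it is not available. When $\tau$ is large, a global minimizer may need on the order of $\sqrt\tau$ entries per column to account for even a small fixed fraction of $\|\C\|_F^2$ (theorem \ref{thm:noise}).

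Also, reading off the largest entry of each column does not repair the loss. Section \ref{sec:purity} gives a $2K\times K^2$ matrix with $K$ classes for which these labels are almost all correct when $\tau\ll1$, and have vanishing purity when $\tau\gg1$. This example includes the weight used in \cite{Mirzal}.

\section{Stationary points of the penalized objective}

Throughout, $\A\ne\m0$ and $K\le N$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean norm. We write $\m b_i$ for the $i$-th column of $\B$, $\row_i$ for the $i$-th row of $\C$ taken as a column vector, and $\one$ for an all-ones vector. Let
\begin{equation*}
\G\equiv\C\C^T,\qquad\E\equiv\G-\I=\W-\diag(g_1,\ldots,g_K),
\end{equation*}
where $\W=(w_{ij})\ge\m0$ is the off-diagonal part of $\G$ and $g_i=1-\|\row_i\|^2$. The \emph{fit} is $\varphi\equiv\|\A\|_F^2-\|\A-\B\C\|_F^2$, so that
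\begin{equation*}
2J=\|\A\|_F^2-(\varphi-\alpha\theta^2).
\end{equation*}
A point is admissible exactly when $\alpha\theta^2\le\varphi$. Replacing $(\A,\B,\alpha)$ by $(s\A,s\B,s^2\alpha)$ multiplies $J$ by $s^2$ and preserves $\tau$, so we may assume $\|\A\|_2=1$ when convenient.

The partial derivatives of $J$ are\footnote{The gradient printed in \cite{Mirzal} has $\alpha$ in place of $2\alpha$. We use the gradient of eq.~\ref{eq:J}. A factor of two in $\alpha$ does not affect the orders in this paper.}
\begin{equation*}
\nabla_\B J=(\B\C-\A)\C^T,\qquad\nabla_\C J=\B^T(\B\C-\A)+2\alpha\E\C .
\end{equation*}
A feasible point is stationary if it satisfies the KKT conditions
\begin{equation*}
\nabla_\B J\ge\m0,\qquad\nabla_\C J\ge\m0,\qquad\nabla_\B J\odot\B=\m0,\qquad\nabla_\C J\odot\C=\m0,
\end{equation*}
where $\odot$ is the entrywise product.

Stationarity alone gives no control of the overlap. If $\A=\m u\m v^T$ with $\|\m v\|=1$, then $\B=\m u\one^T/\sqrt K$ and $\C=\one\m v^T/\sqrt K$ form a stationary point for every $\alpha$, and $\omega=K-1$. This is why we consider admissible points. Every global minimizer is admissible. So is every limit point of a descent algorithm started from a hard clustering, i.e., from $\C\C^T=\I$ and $\B=\A\C^T$.

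In order to treat BNMF later, we use only part of the KKT conditions. A feasible pair is called \emph{balanced} if
\begin{equation}
\m b_i^T(\B\C-\A)\row_i=0\quad\forall i,\qquad\text{and}\qquad\nabla_\C J\odot\C=\m0 .\label{eq:bal}
\end{equation}
Stationary points are balanced, since the first expression is the $i$-th column sum of $\nabla_\B J\odot\B$.

\begin{theorem}\label{thm:identities}
At a balanced pair, $0\le g_i\le1$ and $\|\m b_i\|\|\row_i\|\le\|\A\|_2$ for all $i$. Moreover,
\begin{equation*}
\theta^2=\sum_ig_i=K-\|\C\|_F^2,\qquad
\varphi=\|\B\C\|_F^2\le\sum_{i:\,\row_i\ne\m0}\frac{\|\A\row_i\|^2}{\|\row_i\|^2}\le K\|\A\|_2^2 .
\end{equation*}
\end{theorem}
\begin{proof}
Summing the $i$-th row of $\nabla_\C J\odot\C$ and using eq.~\ref{eq:bal} gives $(\E\G)_{ii}=0$, i.e., $\sum_jw_{ij}^2=g_i(1-g_i)$. Hence $0\le g_i\le1$ and $\theta^2=\sum_i\big(g_i^2+g_i(1-g_i)\big)=\sum_ig_i$. By nonnegativity and eq.~\ref{eq:bal},
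\begin{equation*}
\|\m b_i\|^2\|\row_i\|^2\le\m b_i^T\B\C\row_i=\m b_i^T\A\row_i\le\|\m b_i\|\|\A\row_i\| .
\end{equation*}
So if $\row_i\ne\m0$, then $\|\m b_i\|\le\|\A\row_i\|/\|\row_i\|^2$. Summing the middle equality over $i$ gives $\|\B\C\|_F^2=\langle\A,\B\C\rangle$. Thus $\varphi=\|\B\C\|_F^2=\sum_i\m b_i^T\A\row_i$, and the remaining claims follow.
\end{proof}

Our lower bounds use a more direct measure of how far $\C$ is from a clustering. Let $\C^{[t]}$ keep the $t$ largest entries of each column and set the others to zero, with ties broken arbitrarily. For $t=1$ this is the usual rounding step, as in \cite{Jiang}. Define
\begin{equation*}
\rho_t(\C)\equiv\|\C-\C^{[t]}\|_F^2\,/\,\|\C\|_F^2,
\end{equation*}
with the convention $\rho_t(\m0)=\omega(\m0)=0$.

\begin{theorem}\label{thm:measures}
For every $\C\ge\m0$ and every integer $t\ge1$,
\begin{equation*}
2t\,\|\C-\C^{[t]}\|_F^2\le\one^T\W\one=\omega\|\C\|_F^2\le K\theta .
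\end{equation*}
\end{theorem}
\begin{proof}
For a column with sorted entries $c_1\ge c_2\ge\cdots$, we have $\sum_{i\ne j}c_ic_j\ge2\sum_{i\le t<j}c_ic_j\ge2t\sum_{j>t}c_j^2$. Summing over the columns gives the first inequality. The equality is the definition of $\omega$, and the last inequality is Cauchy--Schwarz.
\end{proof}

\section{Upper bounds on the overlap}

\subsection{Stationary points}

A stationary point cannot be compared with a rounded competitor, so the bound has to come from the KKT conditions. The difficulty is that the negative diagonal of $\E$ can cancel the effect of $\W$ in the gradient. We show that when $\theta$ is small, this cancellation affects only a small part of $\W$.

\begin{theorem}\label{thm:stationary}
Every balanced admissible pair satisfies $\theta\le\min\{\tau^{1/2},3\tau^{2/3}\}$.
\end{theorem}
\begin{proof}
Let $\|\A\|_2=1$. By theorem \ref{thm:identities}, $\alpha\theta^2\le\varphi\le K$, so $\theta\le\tau^{1/2}$. If $\tau\ge1/16$, then $\tau^{1/2}\le3\tau^{2/3}$. So we may assume $\theta\le1/4$.

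Let $\m P=\B^T\A=(p_{in})$. If $c_{in}>0$, then $(\nabla_\C J)_{in}=0$, and $\B^T\B\C\ge\m0$ gives $(\W\C)_{in}-g_ic_{in}\le p_{in}/(2\alpha)$. Call the entry $(i,n)$ \emph{pressed} if $c_{in}>0$ and $(\W\C)_{in}\ge2g_ic_{in}$. A pressed entry therefore satisfies
\begin{equation}
(\W\C)_{in}\le p_{in}/\alpha .\label{eq:pressed}
\end{equation}

For each column $n$ and each unordered pair of its positive entries, form one triple $(i,j,n)$, ordered so that $c_{in}\le c_{jn}$. Give it the weight $w_{ij}c_{in}c_{jn}$. The total weight is $\frac12\|\W\|_F^2$. There are three cases.

\medskip\noindent\emph{Case 1}: $(i,n)$ is pressed. Assign the triple to $(i,n)$. Here $c_{in}^2\le c_{in}c_{jn}$.

\medskip\noindent\emph{Case 2}: $(i,n)$ is not pressed and $(j,n)$ is pressed. Assign the triple to $(j,n)$. Since $w_{ij}c_{jn}\le(\W\C)_{in}<2g_ic_{in}$, we have $c_{jn}^2\le2g_ic_{in}c_{jn}/w_{ij}$.

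\medskip\noindent\emph{Case 3}: neither entry is pressed. Then $w_{ij}c_{jn}<2g_ic_{in}$ and $w_{ij}c_{in}<2g_jc_{jn}$, so $w_{ij}^2<4g_ig_j$. All triples on a given pair $\{i,j\}$ together weigh $w_{ij}^2$. So the triples of this case weigh at most $4\sum_{i<j}g_ig_j\le2\theta^4$.

\medskip
Let $\mathcal T$ be the set of entries that receive at least one triple. By cases 1 and 2, the identity $\sum_nc_{in}c_{jn}=w_{ij}$, and theorems \ref{thm:identities} and \ref{thm:measures},
\begin{equation*}
\sum_{(i,n)\in\mathcal T}c_{in}^2\le\frac12\one^T\W\one+2K\sum_ig_i\le\frac{K\theta}{2}+2K\theta^2\le K\theta .
\end{equation*}
An entry $(i,n)\in\mathcal T$ receives weight at most $c_{in}(\W\C)_{in}$, which is at most $c_{in}p_{in}/\alpha$ by eq.~\ref{eq:pressed}. Since $\|\row_i\|^2\ge1-\theta^2\ge15/16$, theorem \ref{thm:identities} gives $\|\m P\|_F^2\le\|\B\|_F^2\le16K/15$. By Cauchy--Schwarz,
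\begin{equation*}
\frac12\|\W\|_F^2\le2\theta^4+\tau\sqrt{16\theta/15}.
\end{equation*}
Finally, $\|\W\|_F^2=\theta^2-\sum_ig_i^2\ge\theta^2-\theta^4$. Thus $\frac{11}{32}\theta^2\le\frac12(\theta^2-5\theta^4)\le\tau\sqrt{16\theta/15}$. This gives $\theta^{3/2}\le4\tau$, and so $\theta\le3\tau^{2/3}$.
\end{proof}

\subsection{Global minimizers}

For global minimizers we use the view of orthogonal NMF as fitting the columns of $\A$ by $K$ rays \cite{Pompili}. Rounding each column to its best ray costs only an amount linear in $\W$, which improves the exponent.

\begin{theorem}\label{thm:global}
Every global minimizer of eq.~\ref{eq:J} satisfies $\theta\le\min\{\tau^{1/2},2\tau\}$.
\end{theorem}
\begin{proof}
Let $\|\A\|_2=1$. By theorem \ref{thm:stationary} we may assume $\theta^2\le\tau\le1/4$, and then $\|\B\|_F^2\le4K/3$ by theorem \ref{thm:identities}. If $\B=\m0$, admissibility gives $\theta=0$. Otherwise, for each column $\m a_n$ of $\A$, let $\m u_n$ maximize $\m a_n^T\m u$ among the normalized nonzero columns $\m u$ of $\B$. Let $s_n=\sum_i\|\m b_i\|c_{in}$. Then
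\begin{equation*}
\m a_n^T\B\m c_n\le s_n\m a_n^T\m u_n,\qquad s_n^2\le\|\B\m c_n\|^2+\sum_{i\ne j}\|\m b_i\|\|\m b_j\|c_{in}c_{jn}.
\end{equation*}
So the matrix $\X$ with columns $s_n\m u_n$ satisfies
\begin{equation*}
\|\A-\X\|_F^2-\|\A-\B\C\|_F^2\le\sum_{i\ne j}\|\m b_i\|\|\m b_j\|w_{ij}\le\theta\|\B\|_F^2 .
\end{equation*}
Since $N\ge K$, the columns can be partitioned into exactly $K$ nonempty parts on each of which $\m u_n$ is constant. For each part, take the normalized restriction of $(s_n)$ as a row of $\C'$. If the restriction is zero, take any nonnegative unit vector supported on the part. Then $\C'\C'^T=\I$, and $\X=\B\m T\C'$ for some $K\times K$ matrix $\m T\ge\m0$. The inequality $J(\B,\C)\le J(\B\m T,\C')$ now gives $\alpha\theta^2\le4K\theta/3$.
\end{proof}

When only one factor is penalized, the infimum of an NMF objective need not be attained \cite{Cohen}. The next theorem ensures that our examples do have minimizers.

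\begin{theorem}\label{thm:exist}
If $N\ge2K$ and $\alpha>4\|\A\|_2^2$, then eq.~\ref{eq:J} has a global minimizer.
\end{theorem}
\begin{proof}
Write $\row_i=\sqrt{\lambda_i}\,\m u_i$ with nonnegative unit vectors $\m u_i$, which form the rows of $\U$. With $\B'=\B\diag(\sqrt{\lambda_i})$,
\begin{equation*}
2J=\|\A-\B'\U\|_F^2+\alpha\Big(K-2\sum_i\lambda_i+\sum_{i,j}\lambda_i\lambda_j(\m u_i^T\m u_j)^2\Big).
\end{equation*}
Minimize the right side over all such $\U$, all $\B'\ge\m0$, and all $\lambda_i\ge0$. The minimum is attained, because $\|\B'\U\|_F\ge\|\B'\|_F$ and the bracket is at least $\sum_i(\lambda_i-1)^2$. It suffices to show that all $\lambda_i$ are positive at a minimum.

Optimality in $\lambda_j$ gives $\lambda_j\le1$. Optimality under scaling of $\m b_i'$ gives $\m b_i'^T(\A-\B'\U)\m u_i=0$, and so $\|\m b_i'\|\le\|\A\|_2$ as in theorem \ref{thm:identities}. Suppose $\lambda_i=0$. Some coordinate $n$ has $\sum_j\lambda_ju_{jn}^2\le K/N\le1/2$. Replace $(\m b_i',\m u_i,\lambda_i)$ by $(\m0,\m e_n,1/2)$, where $\m e_n$ is the $n$-th unit vector. The first term grows by $\|\m b_i'\|^2\le\|\A\|_2^2$, and the bracket changes by at most $-1+\frac14+\frac12=-\frac14$. This contradicts minimality.
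\end{proof}

\section{Lower bounds on the overlap}

\subsection{Uni-orthogonal NMF}

To show that theorems \ref{thm:stationary} and \ref{thm:global} are sharp, three examples are needed:
\begin{enumerate}
\item global minimizers with overlap of order $\tau$ for small $\tau$,
\item global minimizers with overlap of order $\tau^{1/2}$ for large $\tau$, and
\item admissible local minimizers with overlap of order $\tau^{2/3}$ for small $\tau$.
\end{enumerate}
They are given in theorems \ref{thm:graph}, \ref{thm:noise}, and \ref{thm:steiner} respectively.

\paragraph{A.~Global minimizers for small $\tau$}

The first example has one long column for each cluster and one short column for each pair of clusters.

\begin{theorem}\label{thm:graph}
Let $K\ge3$, $\alpha\ge2K$, and $y=1/(10\sqrt\alpha)$. Let $\A=[\I,\ y\m H]$, where $\m H$ is the vertex--edge incidence matrix of the complete graph on $K$ vertices. Then $1\le\|\A\|_2^2\le1.01$, a global minimizer exists, and every global minimizer has $\rho_1\ge\tau/2500$.
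\end{theorem}
\begin{proof}
We have $\|\A\|_2^2=1+2(K-1)y^2\le1.01$ and $N=K(K+1)/2\ge2K$, so theorem \ref{thm:exist} applies. Let $m=K(K-1)y^2$, and let $\lambda\ge1$ be the common norm of the rows of $\A$. The pair $(\lambda\I,\A/\lambda)$ fits $\A$ exactly and has $2J\le\alpha my^2=m/100$. So every global minimizer satisfies
\begin{equation*}
\|\A-\B\C\|_F\le0.1\sqrt m,\qquad\theta\le Ky^2\le1/200 .
\end{equation*}
The condition $\nabla_\B J\odot\B=\m0$ gives $\m0\le(1-\theta)\B\le\A\C^T$ entrywise. Hence $\|\B\|_2\le\|\A\|_2\sqrt{1+\theta}/(1-\theta)\le1.1$.

The columns of $\B\C^{[1]}$ lie on at most $K$ rays. Any two columns of $\A$ make an angle of at least $\pi/4$, so each ray makes an angle smaller than $\pi/8$ with at most one of them. At least $K(K-1)/2$ columns therefore make an angle of at least $\pi/8$ with every ray, and each has squared norm at least $2y^2$. Thus $\|\A-\B\C^{[1]}\|_F\ge\sin(\pi/8)\sqrt m\ge0.38\sqrt m$.

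It follows that $\|\B(\C-\C^{[1]})\|_F\ge0.28\sqrt m$, and so $\|\C-\C^{[1]}\|_F^2\ge m/16$. Since $\|\C\|_F^2\le K$, we get $\rho_1\ge(K-1)/(1600\alpha)\ge\tau/2500$.
\end{proof}

\paragraph{B.~Global minimizers for large $\tau$}

The second example has $d$ independent clusterings, each with about $K/d$ clusters. Using all of them at once costs only about $\alpha d^2$ in penalty, while using much smaller clusters loses a constant fraction of the fit. The matrix is the noise operator on a product space. The fourth moment estimate in the proof is the standard argument for small-set expansion \cite{KKL,ODonnell}.

Let $5\le d\le K/2$ be an integer and let $q=\lfloor K/d\rfloor$. Define the Kronecker power
\begin{equation}
\A\equiv\Big(\tfrac12\I_q+\tfrac1{2q}\one\one^T\Big)^{\otimes d}.\label{eq:noise}
\end{equation}
We regard vectors of length $N=q^d$ as functions of $x\in\{1,\ldots,q\}^d$. The matrix $\A$ is symmetric. It has eigenvalue $1$ on the constants, and eigenvalue $1/2$ on the functions $\sum_jh_j(x_j)$ in which each $h_j$ has mean zero. Its other eigenvalues lie in $(0,1/4]$. Let $\Pj_0$ and $\Pj_1$ be the orthogonal projections onto the first two eigenspaces.

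\begin{theorem}\label{thm:noise}
For the matrix in eq.~\ref{eq:noise} and any $\alpha>4$, a global minimizer exists, and every global minimizer satisfies
\begin{equation*}
\rho_t\ge1-\frac{16d^2}{\tau}-3\Big(\frac td\Big)^{1/4}\qquad\forall t\ge1 .
\end{equation*}
The same bound holds for every balanced pair with
\begin{equation}
\varphi-\alpha\theta^2\ge K/4-(2\alpha+1/4)d^2 .\label{eq:good}
\end{equation}
\end{theorem}
\begin{proof}
Since $N\ge2^{d-1}q\ge3dq\ge2d(q+1)\ge2K$, theorem \ref{thm:exist} applies.

We first give a good factorization. Let $\U$ have as rows the $dq$ normalized indicators of the sets $\{x:x_j=a\}$, followed by $K-dq<d$ zero rows. Two different indicators have inner product $0$ if they use the same $j$, and $1/q$ otherwise. So $\|\U\U^T\|_F^2=dq+d(d-1)$ and $\theta(\U)^2\le d^2$. Each nonzero row $\m u$ lies in the range of $\Pj_0+\Pj_1$, so $\m u^T\A\m u\ge1/2$. Hence
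\begin{equation}
\varphi\big(\tfrac12\U^T,\U\big)\ge\frac{dq}{2}-\frac{dq+d(d-1)}4\ge\frac{K-d^2}{4},\qquad\theta(\U)^2\le d^2 .\label{eq:candidate}
\end{equation}
In particular, every global minimizer satisfies eq.~\ref{eq:good}.

Now take any balanced pair that satisfies eq.~\ref{eq:good}, and let $L=\|\Pj_1\C^T\|_F^2\le K$. For $\row_i\ne\m0$ we have $\|\A\row_i\|^2/\|\row_i\|^2\le\|\A\row_i\|^2+g_i$. Also $\|\Pj_0\C^T\|_F^2\le\|\C\|_2^2\le1+\theta\le2+\theta^2$. By theorem \ref{thm:identities},
\begin{equation*}
\varphi\le\|\A\C^T\|_F^2+\theta^2\le2+2\theta^2+\frac L4+\frac{K-L}{16}.
\end{equation*}
Combining this with eq.~\ref{eq:good} and $\alpha>4$ gives $\frac3{16}(K-L)\le2+(2\alpha+\frac14)d^2\le3\alpha d^2$. That is,
\begin{equation}
L\ge K(1-16d^2/\tau).\label{eq:L}
\end{equation}

Next we show that sparse vectors have a small component in the range of $\Pj_1$. Let $f$ be supported on a set $\mathcal S$ of $\mu N$ points, and write $h=\Pj_1f=\sum_jh_j(x_j)$. For uniformly random $x$ the terms are independent and have mean zero, and $\max h_j^2\le q\,\mathbb Eh_j^2$. Thus
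\begin{equation*}
\mathbb Eh^4=\sum_j\mathbb Eh_j^4+3\sum_{j\ne l}\mathbb Eh_j^2\,\mathbb Eh_l^2\le2q\,(\mathbb Eh^2)^2 .
\end{equation*}
By Cauchy--Schwarz, $\sum_{x\in\mathcal S}h(x)^2\le N\sqrt{\mu\,\mathbb Eh^4}\le\sqrt{2q\mu}\,\|h\|^2$. Since $\|h\|^4=\langle f,h\rangle^2\le\|f\|^2\sum_{x\in\mathcal S}h(x)^2$, we obtain
\begin{equation*}
\|\Pj_1f\|^2\le\sqrt{2q\mu}\,\|f\|^2 .
\end{equation*}

The rows of $\C^{[t]}$ have norm at most one, and their support fractions satisfy $\sum_i\mu_i\le t$. So $\gamma\equiv\|\C^{[t]}\Pj_1\|_F$ satisfies $\gamma^2\le\sum_i\sqrt{2q\mu_i}\le\sqrt{2qKt}\le K\sqrt{2t/d}$. The triangle inequality gives $\|\C-\C^{[t]}\|_F\ge\sqrt L-\gamma$, and hence
\begin{equation*}
\|\C-\C^{[t]}\|_F^2\ge L-2\gamma\sqrt K\ge L-3K(t/d)^{1/4}.
\end{equation*}
The theorem follows from eq.~\ref{eq:L} and $\|\C\|_F^2\le K$.
\end{proof}

For a given $\varepsilon\in(0,1)$ and sufficiently large $\tau<K/4$, we can choose
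\begin{equation}
d=\big\lfloor\sqrt{\varepsilon\tau/32}\big\rfloor,\qquad t=\big\lfloor(\varepsilon/6)^4d\big\rfloor .\label{eq:choice}
\end{equation}
Then $t$ grows in proportion to $\sqrt\tau$, and the $t$ largest entries of the columns together carry at most a fraction $\varepsilon$ of $\|\C\|_F^2$.

\paragraph{C.~Local minimizers for small $\tau$}

If two clusters share a column equally, moving weight from one to the other reduces the overlap penalty to second order. With three clusters this direction of negative curvature disappears. The third example packs as many such columns as possible. It uses a Steiner triple system, i.e., a family of triples of $v$ points in which each pair of points lies in exactly one triple. Such a system exists for every $v\equiv1$ or $3\pmod6$ \cite{Kirkman}.

\begin{theorem}\label{thm:steiner}
There are absolute constants $c_0,\tau_0>0$ with the following property. For every $K\ge3$ and every $\tau\in(0,\tau_0]$, there is an instance with $M=K$ and this value of $\tau$ that has an admissible strict local minimizer with $\rho_1\ge c_0\tau^{2/3}$.
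\end{theorem}
\begin{proof}
\emph{The instance.} Let $v\le K$ be the largest integer congruent to $1$ or $3$ modulo $6$, so $v\ge\max\{3,K/2\}$. Let $\m H$ be the point--triple incidence matrix of a Steiner triple system on $v$ points. Each point lies in $r=(v-1)/2$ triples, so $\m H\m H^T=(r-1)\I+\one\one^T$ and $\|\m H\|_2^2=3r$.

Let $\kappa>0$ be a sufficiently small absolute constant, and let $0<\eta\le\kappa$. Set
\begin{equation*}
y=\eta/\sqrt v,\qquad b=\eta/v,\qquad\alpha=\kappa v/\eta^3\ge1 .
\end{equation*}
Let $g$ be the smaller root of $g(1-g)=(v-1)y^4$, so that $0<g\le2\eta^2y^2$. Set
\begin{equation*}
x=\sqrt{1-g-ry^2},\qquad s=\frac{2\alpha y(2y^2-g)}{1+3b},
\end{equation*}
and note that $0<s\le4\alpha y^3=4\kappa/\sqrt v$. Define
\begin{equation*}
\B_0=\I+b\one\one^T,\quad\C_0=[x\I,\ y\m H],\quad\R_0=s\Big[-\frac yx\m H\m H^T,\ \m H\Big],\quad\A_0=\B_0\C_0+\R_0 .
\end{equation*}
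These definitions give, uniformly in $v$ and $\eta$,
\begin{equation}
\|\B_0-\I\|_2+\|\C_0-[\I,\m0]\|_2+\|\R_0\|_2+\alpha g=O(\kappa).\label{eq:small}
\end{equation}
The right block of $\A_0$ is nonnegative. The left block has off-diagonal entries $xb-sy/x$ and diagonal entries $x(1+b)-rsy/x$. Both are positive for small $\kappa$, because $sy\le4\kappa b$.

Finally, let $\A=\A_0\oplus\I$, $\B=\B_0\oplus\I$, and $\C=\C_0\oplus\I$, with identity blocks of size $K-v$. Let $\R=\A-\B\C=\R_0\oplus\m0$. We regard these matrices as block diagonal, with one main block and $K-v$ scalar blocks.

\medskip\noindent\emph{Stationarity.} Both gradients vanish outside the main block. On the main block, $\R_0\C_0^T=\m0$ gives $\nabla_\B J=\m0$, and $\E$ equals $\E_0=y^2\one\one^T-(g+y^2)\I$. Let $\m\Gamma=2\alpha\E_0\C_0-\B_0^T\R_0$ be the main block of $\nabla_\C J$. In the column of a triple $L$, its $i$-th entry is
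\begin{equation*}
2\alpha y(2y^2-g)-s(1+3b)=0\ \text{ if }i\in L,\qquad6\alpha y^3-3bs>0\ \text{ if }i\notin L .
\end{equation*}
In the left block, its off-diagonal entries are at least $2\alpha xy^2>0$. Its diagonal entries vanish, since
\begin{equation*}
x\,\Gamma_{ii}=(\m\Gamma\C_0^T)_{ii}=2\alpha\big((v-1)y^4-g(1-g)\big)=0 .
\end{equation*}
So $(\B,\C)$ is stationary, and $\m\Gamma$ is positive wherever $\C_0$ is zero.

\medskip\noindent\emph{Strict local minimality.} The second derivative of $J$ in the direction $(\X,\D)$ is
\begin{equation*}
\Psi(\X,\D)=\|\X\C+\B\D\|_F^2-2\langle\R,\X\D\rangle+\alpha\|\C\D^T+\D\C^T\|_F^2+2\alpha\langle\E,\D\D^T\rangle .
\end{equation*}
By the second-order sufficient condition \cite[Theorem 12.6]{Nocedal}, it is enough to prove $\Psi>0$ for the nonzero directions that are nonnegative at the zero entries of $(\B,\C)$ and vanish where the gradient is positive. Because $\B$, $\C$, $\R$, and $\E$ are block diagonal, $\Psi$ is the sum of its values on the off-block part of the direction and on each diagonal block.

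\medskip\noindent\emph{Case 1}: the off-block part. Here $\X,\D\ge\m0$. So $\|\X\C+\B\D\|_F^2\ge x^2\|\X\|_F^2+\|\D\|_F^2$ and $\langle\E,\D\D^T\rangle\ge-g\|\D\|_F^2$. By eq.~\ref{eq:small}, $\Psi\ge(1-O(\kappa))(\|\X\|_F^2+\|\D\|_F^2)$.

\medskip\noindent\emph{Case 2}: a scalar block. Here $\Psi=(X+D)^2+4\alpha D^2$, which is positive definite.

\medskip\noindent\emph{Case 3}: the main block. Here $\D=[\diag(\xi),\F]$, with $\F=(f_{iL})$ supported within the support of $\m H$. If $i\ne j$ lie in the triple $L$, then $(\C_0\D^T+\D\C_0^T)_{ij}=y(f_{iL}+f_{jL})$ and $(\D\D^T)_{ij}=f_{iL}f_{jL}$. So the off-diagonal entries contribute
\begin{equation*}
\alpha y^2\sum_L\sum_{\substack{i,j\in L\\ i\ne j}}\big((f_{iL}+f_{jL})^2+2f_{iL}f_{jL}\big)=4\alpha y^2\sum_L\Big(\sum_{i\in L}f_{iL}\Big)^2\ge0
\end{equation*}
to the last two terms of $\Psi$. This identity uses $|L|=3$. By $\alpha\ge1$ and eq.~\ref{eq:small},
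\begin{align*}
\Psi&\ge\|\X\C_0+\B_0\D\|_F^2+\sum_i(\C_0\D^T)_{ii}^2-O(\kappa)\big(\|\X\|_F^2+\|\D\|_F^2\big)\\
&\ge\|\X+\diag(\xi)\|_F^2+\|\F\|_F^2+\|\xi\|^2-O(\kappa)\big(\|\X\|_F^2+\|\D\|_F^2\big)\\
&\ge\big(\tfrac13-O(\kappa)\big)\big(\|\X\|_F^2+\|\D\|_F^2\big).
\end{align*}
Thus $(\B,\C)$ is a strict local minimizer when $\kappa$ is small enough.

\medskip\noindent\emph{The parameters.} By theorem \ref{thm:identities}, $\varphi=\|\B\C\|_F^2\ge\|\C\|_F^2\ge K/2$ and $\alpha\theta^2=\alpha vg=O(\kappa)K$. So the point is admissible. Each of the $v(v-1)/6$ triple columns has three entries equal to $y$, so $\rho_1\ge\eta^2(v-1)/(3K)\ge\eta^2/9$.

By eq.~\ref{eq:small} we may assume $\frac12\le\|\A\|_2^2\le2$, and then $\eta^3/(2\kappa)\le\tau\le4\eta^3/\kappa$. Since $\tau$ is continuous in $\eta$, it takes every value in $(0,\kappa^2/2]$, and $\rho_1\ge(\kappa\tau/4)^{2/3}/9$.
\end{proof}

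The AU algorithm does not escape from this point. Each of its steps changes the entries $z$ of one factor by
\begin{equation}
z\longleftarrow z-\frac{\bar z\,\nabla_zJ}{h_z+\delta},\qquad\bar z\equiv\begin{cases}z&\text{if }\nabla_zJ\ge0,\\\max(z,\sigma)&\text{if }\nabla_zJ<0,\end{cases}\label{eq:AU}
\end{equation}
where $\delta,\sigma>0$ are constants and $h_z\ge0$ depends on the step \cite{Mirzal}. The following is the usual capture argument \cite{Bertsekas}, applied to this rule.

\begin{theorem}\label{thm:capture}
Consider feasible sequences generated by steps of the form in eq.~\ref{eq:AU} that do not increase $J$. For the instance in theorem \ref{thm:steiner}, there is a nonempty open set of positive initial points from which every iterate has $\rho_1\ge\frac12c_0\tau^{2/3}$.
\end{theorem}
\begin{proof}
Let $\m z^*$ be the strict local minimizer. Choose a closed ball of radius $r_1$ around it, in whose feasible part $\m z^*$ is the only minimizer and $\rho_1\ge\frac12c_0\tau^{2/3}$. A step changes $z$ by at most $\big(z|\nabla_zJ|+\sigma\max(0,-\nabla_zJ)\big)/\delta$. This bound is continuous and vanishes at $\m z^*$. So for some $r_2\le r_1/2$, every step taken within distance $r_2$ of $\m z^*$ has length at most $r_1/2$.

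Let $J_1>J(\m z^*)$ be the minimum of $J$ over the feasible points with $r_2\le\|\m z-\m z^*\|\le r_1$. No step can leave the set of feasible points with $\|\m z-\m z^*\|<r_2$ and $J<J_1$. The positive points of this set form the required open set.
\end{proof}

\paragraph{D.~The worst-case overlap}

We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Let $K\ge3$ and $0<\bar\tau\le K/5$. Consider all instances of eq.~\ref{eq:J} with $K$ factors and $\tau\le\bar\tau$, of any size. The supremum of $\theta$ and the supremum of $\omega$ are both
\begin{enumerate}
\item $\Theta\big(\min\{\bar\tau,\bar\tau^{1/2}\}\big)$ over global minimizers, and
\item $\Theta\big(\min\{\bar\tau^{2/3},\bar\tau^{1/2}\}\big)$ over admissible stationary points, and also over admissible local minimizers.
\end{enumerate}
\end{theorem}
\begin{proof}
At all these points $\|\C\|_F^2=K-\theta^2\ge4K/5$, so theorem \ref{thm:measures} gives $2t\rho_t\le\omega\le\frac54\theta$. The upper bounds then follow from theorems \ref{thm:stationary} and \ref{thm:global}.

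For $\bar\tau\le\min\{\tau_0,1/2\}$, the lower bounds follow from theorem \ref{thm:graph} with $\alpha=1.01K/\bar\tau$ and from theorem \ref{thm:steiner}. For $\bar\tau$ above a sufficiently large absolute constant, use theorem \ref{thm:noise} with $\alpha=K/\bar\tau\ge5$, and eq.~\ref{eq:choice} with $\varepsilon=1/2$. This gives global minimizers with $\omega\ge t=\Theta(\bar\tau^{1/2})$, and they are also admissible local minimizers. In the remaining range both claimed orders are constant, and the lower bounds follow because the suprema are nondecreasing in $\bar\tau$.
\end{proof}

\subsection{Bi-orthogonal NMF}

Let $K\le\min(M,N)$ and $\beta>0$. With a middle factor $\m S\in\mathbb R_+^{K\times K}$, the BNMF objective of \cite{Mirzal} can be written as
\begin{equation}
J_2(\B,\m S,\C)=J(\B\m S,\C)+\frac\beta2\|\B^T\B-\I\|_F^2,\qquad\B,\m S,\C\ge\m0 .\label{eq:J2}
\end{equation}
Admissibility now means $J_2\le\frac12\|\A\|_F^2$. We state the results for $\C$. The results for $\B^T$ follow by transposing $\A$ and exchanging $\alpha$ and $\beta$.

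\begin{theorem}\label{thm:bi}
For every $\beta>0$, the bound in theorem \ref{thm:stationary} holds at admissible stationary points of eq.~\ref{eq:J2}, and theorems \ref{thm:global}, \ref{thm:graph}, and \ref{thm:steiner} hold for eq.~\ref{eq:J2}. The statement on global minimizers in theorem \ref{thm:noise} holds if $4<\beta\le\alpha$. Consequently, theorem \ref{thm:main} holds for BNMF with $\beta=\alpha$.
\end{theorem}
\begin{proof}
At a stationary point of $J_2$, the column sums of $\nabla_{\m S}J_2\odot\m S=\m0$ give the first part of eq.~\ref{eq:bal} for the pair $(\B\m S,\C)$. The second part is a KKT condition of $J_2$. So the pair is balanced. Since $J(\B\m S,\C)\le J_2$, theorem \ref{thm:stationary} applies. In the proof of theorem \ref{thm:global}, the competitor becomes $(\B,\m S\m T,\C')$, which has the same penalty on $\B$.

In theorems \ref{thm:graph} and \ref{thm:steiner} we have $M=K$, so $J_2(\I,\m S,\C)=J(\m S,\C)$. Hence in theorem \ref{thm:graph} the two objectives have the same minimum, and every minimizer of $J_2$ gives a minimizer $(\B\m S,\C)$ of $J$. Likewise, a strict local minimizer $(\B^*,\C^*)$ of $J$ gives a local minimizer $(\I,\B^*,\C^*)$ of $J_2$. A nearby point with the same value must have $\B^T\B=\I$. Then $\B$ is a permutation matrix near $\I$, so $\B=\I$, and the minimizer is strict.

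In theorem \ref{thm:noise} we have $M=N\ge2K$. To prove existence, normalize both the rows of $\C$ and the columns of $\B$ as in theorem \ref{thm:exist}, and absorb all scales into the middle factor. The product becomes $\V\m S'\U$, with $\|\V\m S'\U\|_F\ge\|\m S'\|_F$, so the relaxed minimum is attained. The replacement in that proof, applied with $\B'=\V\m S'$ and a column of $\m S'$ set to zero, excludes a zero scale in $\C$. Its transpose excludes a zero scale in $\B$, since $\beta>4$. Finally, compare a global minimizer with $(\U^T,\frac12\I,\U)$, where $\U$ is now the matrix in eq.~\ref{eq:candidate}. Since $\beta\le\alpha$, the balanced pair $(\B\m S,\C)$ satisfies eq.~\ref{eq:good}.
\end{proof}

\section{Clustering capability}\label{sec:purity}

In practice each column is labelled by the position of its largest entry in $\C$, and a large overlap does not by itself make these labels wrong. This section shows that the scale $\alpha=K\|\A\|_2^2$ can also decide the labels.

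\subsection{The dataset}

Let $K\ge3$, and index the $N=K^2$ columns by pairs $(i,j)$ of residues modulo $K$. The reference classes are $\mathcal L_l=\{(i,j):i+j=l\}$. Writing $[\cdot]$ for the indicator of a condition, define the $K\times N$ matrices $\V$ and $\U$, and the data matrix, by
\begin{equation}
v_{l,(i,j)}=\frac{[i+j=l]}{\sqrt K},\qquad u_{k,(i,j)}=\frac{2[i=k]+[j=k]}{\sqrt{5K}},\qquad\A=\begin{bmatrix}\sqrt{9/2}\;\V\\[2pt]\sqrt5\;\U\end{bmatrix}.\label{eq:data}
\end{equation}
So each column has one feature that names its class, together with a mixture of features that are equally frequent in all classes.

Direct calculation gives $\V\V^T=\I$, $\U\U^T=\I+\frac4{5K}\one\one^T$, and $\V\U^T=\frac3{\sqrt5K}\one\one^T$. Both $\V^T\one$ and $\U^T\one$ are constant vectors. Let $\Pj_0$ project onto the constants, and let $\Pj_\U$ and $\Pj_\V$ project onto the images of $\one^\perp$ under $\U^T$ and $\V^T$. These three projections are mutually orthogonal, and
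\begin{equation}
\U^T\U=\Pj_\U+\tfrac95\Pj_0,\qquad\m Q\equiv\A^T\A=\tfrac{27}2\Pj_0+5\Pj_\U+\tfrac92\Pj_\V .\label{eq:spectrum}
\end{equation}
In particular, $\|\A\|_2^2=27/2$.

\subsection{Purity as a function of $\alpha$}

Let $\mathcal S_k$ be the set of columns labelled $k$, with ties broken arbitrarily. As in \cite{Mirzal}, the clustering is evaluated by
\begin{equation*}
\mathit{purity}\equiv\frac1N\sum_k\max_l|\mathcal S_k\cap\mathcal L_l| .
\end{equation*}

\begin{theorem}\label{thm:purity}
Let $\A$ be given by eq.~\ref{eq:data}, and let $\alpha\ge\|\A\|_2^2/10$. Every feasible pair with $J\le\inf J+\|\A\|_2^2$ satisfies
\begin{equation*}
1-O\big(\tau^{1/4}+K^{-1/2}\big)\le\mathit{purity}\le O\big(\tau^{-1/2}\big).
\end{equation*}
The same holds with $J_2$ in place of $J$, for every $\beta>0$.
\end{theorem}
\begin{proof}
Fitting only the lower block of $\A$ with $\C=\U$ gives $\varphi\ge5K$ and $\theta=4/5$. Fitting only the upper block with $\C=\V$ gives $\varphi=9K/2$ and $\theta=0$. So the given pair satisfies
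\begin{equation}
\varphi-\alpha\theta^2\ge\max\{5K-\alpha,\ 9K/2\}-27 .\label{eq:near}
\end{equation}
Both competitors use a multiple of a basis with orthonormal columns. Hence in BNMF the pair $(\B\m S,\C)$ also satisfies eq.~\ref{eq:near}, which is all that we use below.

Let $\Pj$ project onto the row space of $\C$, and let $m=\tr(\Pj\Pj_\U)\le K$. By eq.~\ref{eq:spectrum}, $\varphi\le\tr(\m Q\Pj)\le\frac{27}2+5m+\frac92(K-m)$. Together with eq.~\ref{eq:near}, this gives
\begin{equation}
\tfrac12(K-m)+\alpha\theta^2\le41+\min\{\alpha,K/2\}.\label{eq:budget}
\end{equation}
Since $\alpha\ge1$, we have $\theta=O(1)$ and $\|\C\|_2=O(1)$.

\medskip\noindent\emph{The upper bound.} We may assume $\alpha\le K$, as otherwise the bound is trivial. By eq.~\ref{eq:budget}, $\|\C(\I-\Pj_\U)\|_F^2\le\|\C\|_2^2(K-m)=O(\alpha)$. Let $\F=\C\U^T$, a nonnegative $K\times K$ matrix. By eq.~\ref{eq:spectrum}, $\|\C-\F\U\|_F=O(\sqrt\alpha)$. Since $\F\F^T-\C\C^T=(\F\U-\C)\C^T$ and $\F$ is square,
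\begin{equation*}
\nu\equiv\|\F\F^T-\I\|_F=\|\F^T\F-\I\|_F=O(\sqrt\alpha).
\end{equation*}

We claim that $\F$ is close to a permutation matrix. If $\m z$ is obtained from a nonnegative vector $\m f$ by deleting a largest entry, then $\|\m z\|^4\le\sum_{a\ne b}f_a^2f_b^2$. Summed over the rows of $\F$, the right side is at most $\sum_{a\ne b}(\F^T\F)_{ab}^2\le\nu^2$. By Cauchy--Schwarz, the squares of all entries other than one selected maximum per row sum to at most $\sqrt K\nu$. The same holds for the columns.

Let $\tilde\F$ keep only the entries selected in both their row and their column. Then $\|\F-\tilde\F\|_F^2\le2\sqrt K\nu$, and the support of $\tilde\F$ lies in that of a permutation matrix $\m\Sigma$. If $\m f_k$ and $\tilde{\m f}_k$ are the $k$-th rows of $\F$ and $\tilde\F$, then the $k$-th row of $\tilde\F-\m\Sigma$ has norm
\begin{equation*}
\big|\|\tilde{\m f}_k\|-1\big|\le\big|\|\m f_k\|^2-1\big|+\|\m f_k-\tilde{\m f}_k\| .
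\end{equation*}
Hence $\|\F-\m\Sigma\|_F\le\nu+2\|\F-\tilde\F\|_F$. Using $\alpha\le K$, we conclude that $\|\C-\m\Sigma\U\|_F^2=O(\sqrt{K\alpha})$.

In column $(i,j)$ of $\U$, entry $i$ exceeds all others by at least $1/\sqrt{5K}$. So a column that is labelled differently by $\C$ and $\m\Sigma\U$ contributes at least $1/(10K)$ to $\|\C-\m\Sigma\U\|_F^2$. There are therefore $O(K\sqrt{K\alpha})$ such columns. Each cluster of $\m\Sigma\U$ consists of the pairs with a fixed $i$, and meets each class exactly once. Thus $\mathit{purity}\le1/K+O(\sqrt{\alpha/K})=O(\tau^{-1/2})$.

\medskip\noindent\emph{The lower bound.} We may assume $\tau\le1$. By eq.~\ref{eq:budget}, $\theta=O(\tau^{1/2})$. We have $\|\C^T\C-\Pj\|_F\le\theta$ and $\|\m Q\|_F=O(\sqrt K)$. So eq.~\ref{eq:near} and $\varphi\le\tr(\m Q\Pj)$ give $\|\A\C^T\|_F^2\ge9K/2-O(\sqrt K)$. Let $\hat\C=\C^{[1]}$, with ties broken as in the labels. Since $\|\C-\hat\C\|_F^2\le K\theta/2$ by theorem \ref{thm:measures}, and $\|\A\C^T\|_F=O(\sqrt K)$,
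\begin{equation}
\|\A\hat\C^T\|_F^2\ge9K/2-O\big(K\tau^{1/4}+\sqrt K\big).\label{eq:rounded}
\end{equation}

On the other hand, the entry of $K\m Q$ for the columns $(i,j)$ and $(i',j')$ is
\begin{equation*}
\tfrac92[i+j=i'+j']+4[i=i']+2[i=j']+2[j=i']+[j=j'] .
\end{equation*}
Any two of these five conditions hold together for exactly $K^2$ ordered pairs of columns. So, entrywise,
\begin{equation*}
\m Q\le\frac4K\one\one^T+\frac12\V^T\V+\m Y,
\end{equation*}
where $\m Y$ has at most $10K^2$ nonzero entries, each of size $O(1/K)$. In particular $\|\m Y\|_F=O(1)$.

The $k$-th row $\hat\row_k$ of $\hat\C$ is supported on $\mathcal S_k$ and has squared norm at most $1+\theta$. By Cauchy--Schwarz,
\begin{equation*}
(\one^T\hat\row_k)^2\le(1+\theta)|\mathcal S_k|,\qquad\|\V\hat\row_k\|^2\le\frac{1+\theta}K\max_l|\mathcal S_k\cap\mathcal L_l| .
\end{equation*}
The matrix $\hat\C^T\hat\C$ is nonnegative and has Frobenius norm $O(\sqrt K)$. Therefore
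\begin{equation*}
\|\A\hat\C^T\|_F^2=\langle\m Q,\hat\C^T\hat\C\rangle\le(1+\theta)K\big(4+\tfrac12\,\mathit{purity}\big)+O(\sqrt K).
\end{equation*}
Comparing this with eq.~\ref{eq:rounded} proves the lower bound.
\end{proof}

The row sums of $\m Q$ are equal, so the normalization of \cite{Mirzal} only rescales this dataset to $\|\A\|_2=1$. With $\alpha=0.1$, or any larger fixed weight, the purity is then at most a constant times $K^{-1/2}$. If instead $K$ and $\alpha/K$ both tend to infinity, the purity tends to one.

\section{Conclusions}

We have determined, up to absolute constants, the degree of orthogonality guaranteed by the penalized UNMF objective, and by the BNMF objective with equal weights. A weight of order $K\|\A\|_2^2$ is necessary and sufficient for a small overlap in the worst case. Below this scale, exact minimizers can spread the columns over on the order of $\sqrt\tau$ clusters, and can miss a clustering that a larger weight recovers. These limits belong to the objectives, so better minimization algorithms cannot remove them.

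Above this scale, stationarity is weaker than optimality. To guarantee an overlap of at most a small $\varepsilon$, global minimizers require $\alpha$ of order $K\|\A\|_2^2/\varepsilon$. Admissible stationary points require order $K\|\A\|_2^2/\varepsilon^{3/2}$, and the AU rule can be trapped near the points that force this larger weight.

The results are worst-case statements over all matrix sizes, and the constants have not been optimized. The example for the order $\tau^{1/2}$ has a size that is at least exponential in $\sqrt\tau$, while the other three examples have $O(K^2)$ columns. We have not determined whether that order is attained with polynomially many columns. The exact order of the overlap for $\alpha\ll\|\A\|_2^2$, and for BNMF with large $\tau$ and $\beta\gg\alpha$, also remains open.

\end{document}
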